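# Extremes of $N$ vicious walkers as extinction times: exact law and Airy limit near the diagonal for the discrete Whittaker process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Whittaker process is a random evolution of a stepped surface over the quadrant, in which each height drops at a rate equal to the product of its two backward gradients. We start it from infinite heights and study the time $T_r$ at which a triangle of side $r$ becomes empty. We prove that $T_{2N}$ has exactly the law of $2M^2$, where $M$ is the maximal height of $N$ non-intersecting Brownian excursions on the unit time interval. For $T_{2N-1}$ the excursions are replaced by reflected bridges. This establishes a relation put forward by O'Connell. We then show that, within distance $O(r^{2/3})$ of the diagonal, the times at which the successive layers disappear converge after rescaling to the parabolic Airy line ensemble. Finally, for any initial surface with positive heights, the rescaled extinction time and position of the last occupied site converge jointly to the Painlevé II law of the energy and endpoint of the directed polymer.

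## 1 Introduction

The directed polymer with one free end is a basic model of the Kardar–Parisi–Zhang (KPZ) class. In the solvable cases, its optimal energy and its endpoint are described at large scales by the maximum and the maximizer of $\mathcal Y_1(u)=\mathcal A_2(u)-u^2$, where $\mathcal A_2$ is the Airy$_2$ process. One has [2, 3]
$$
\Pr\big(\max_u \mathcal Y_1(u)\le z\big)=\mathcal F_1(2^{2/3}z), \tag{1}
$$
with $\mathcal F_1$ the GOE Tracy–Widom distribution. Schehr [1] expressed the joint density $P(s,w)$ of $(2^{2/3}\max\mathcal Y_1,\;2^{4/3}\arg\max\mathcal Y_1)$ through Painlevé II functions. His formula is rigorous by [4, 5].

The starting point of [1] is a system of $N$ non-intersecting Brownian excursions on $[0,1]$. It has a companion in which the wall is reflecting. To treat both, put $r=2N$ for the excursions and $r=2N-1$ for the reflected bridges, and call the maximal height $M_r$. For $x\in\mathbb R^N$ let
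$$
\Delta(x)=\prod_{i<j}(x_j^2-x_i^2)\times\begin{cases}x_1\cdots x_N,& r=2N,\\ 1,& r=2N-1.\end{cases}
$$
Then, with a normalizing constant $C_r$, one has [6, 7, 8]
$$
\Pr(2M_r^2\le t)=C_r\,t^{-r(r+1)/4}\sum_{n\in(\mathbb Z+r/2)^N}\Delta(n)^2\,e^{-\pi^2\|n\|^2/t}. \tag{2}
$$
For even $r$ the sum is, up to a prefactor, the partition function of $\mathrm{Sp}(2N)$ Yang–Mills theory on the sphere [7]. Liechty [8] proved the prediction of [7] that
$$
\lim_{N\to\infty}\Pr\big(M_{2N}\le\sqrt{2N}+2^{-11/6}N^{-1/6}s\big)=\mathcal F_1(s). \tag{3}
$$

In [1] the walkers are related to growth models only as $N\to\infty$. Without the wall there is also an exact relation: the squared maximum is a point-to-line last passage time [9, 10]. This raises two questions. Which growth model is described by (2) at finite $N$? And how much of the behavior of that model does (2) determine?

We answer them for the discrete Whittaker process of O'Connell [11]. Its states are arrays of nonnegative integer heights $(\pi_{i,j})_{i,j\ge1}$, nondecreasing in $i$ and $j$, with $\pi_{0,j}=\pi_{i,0}=0$. The dynamics is
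$$
\pi_{i,j}\to\pi_{i,j}-1\quad\text{at rate}\quad(\pi_{i,j}-\pi_{i-1,j})(\pi_{i,j}-\pi_{i,j-1}). \tag{4}
$$
If all heights are $0$ or $1$, the set of empty sites follows the corner growth model. In general there is one interface for each layer. Neighboring interfaces block and accelerate each other, so that none of them evolves on its own. Unless stated otherwise, all heights start at $+\infty$ (see Section 2.1).

Let $G_k(i,j)$ be the time at which $\pi_{i,j}$ drops from $k$ to $k-1$. On the $r$-th antidiagonal we write
$$
L_k(a)=G_k(a,r+1-a),\qquad T_r=\max_{1\le a\le r}L_1(a)=L_1(J_r).
$$
Thus $T_r$ is the extinction time of the triangle $\{i+j\le r+1\}$, and $J_r$ locates its last occupied site. Our first result is exact.

**Theorem 1.** *For the process started from $+\infty$ and every $r\ge1$, $T_r$ has the same law as $2M_r^2$.*

For $r=1$ this is the classical representation of the Kolmogorov law by a sum of independent exponential variables of rates $1,4,9,\dots$ [13]. The connection between $T_r$ and non-intersecting bridges was put forward by O'Connell [12]. To our knowledge it has remained a conjecture for general $r$.

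Our second result describes all the layers. Let $\mathcal Y_1>\mathcal Y_2>\cdots$ be the parabolic Airy line ensemble [14], and define
$$
X^r_k(u)=\frac{L_k(r/2+ur^{2/3})-2r}{2r^{1/3}}, \tag{5}
$$
with linear interpolation between lattice points.

**Theorem 2.** *For the process started from $+\infty$, $(X^r_k)_{k\ge1}$ converges in law to $(\mathcal Y_k)_{k\ge1}$ as $r\to\infty$, uniformly on compact subsets of $\mathbb N\times\mathbb R$.*

The last layer forgets the initial heights altogether.

**Theorem 3.** *Start the process from $+\infty$, or from any array of finite heights that are all at least $1$, possibly depending on $r$.*

*(i) As $r\to\infty$, the pair*
$$
\Big(\frac{T_r-2r}{(2r)^{1/3}},\ \frac{J_r-r/2}{(r/4)^{2/3}}\Big)
$$
*converges in law to the distribution with density $P(s,w)$.*

*(ii) The process can be coupled with the last passage times $S_1(i,j)$ from $(1,1)$ in a single field of independent $\mathrm{Exp}(1)$ weights so that, for every fixed $R$,*
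$$
r^{-1/3}\max_{|a-r/2|\le Rr^{2/3}}\big|G_1(a,r+1-a)-S_1(a,r+1-a)\big|\to0\quad\text{in probability}.
$$

To prove Theorem 1 we approximate (4) by a discrete-time chain whose extinction probabilities are multiple sums of Rogers–Ramanujan type. For one site this is Fulman's chain [15]. For several sites the sums are those of Hua and Warnaar [16], whose relation to the Toda lattice is studied in [17]. They are evaluated by known character identities [18, 19, 20], which we quote and do not reprove.

Theorems 2 and 3 use no further exact formula for the process. We bound every layer from below by a determinantal ensemble. By Theorem 1 and (3), the maximum of our ensemble has the limit law (1) that this lower bound already accounts for. A resampling argument then shows that no curve can exceed its lower bound in the limit. The resampling tools come from Corwin and Hammond [14]. The argument is related to the characterizations of the Airy line ensemble by its top curve [21], but here only the law of the maximum of that curve is available, and tightness has to be proved.

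Section 2 constructs the process and its approximation. Section 3 contains the proof of Theorem 1, and Section 4 those of Theorems 2 and 3. A fact about last passage percolation is proved in Appendix A.

## 2 The process started from infinity and a discrete-time approximation

### 2.1 Construction with exponential clocks

For $v=(i,j)$ write $v'=(i-1,j)$ and $v''=(i,j-1)$. We set $G_0=+\infty$ everywhere, and $G_k=0$ on the axes for $k\ge1$. Let $E_k(v)$ be independent $\mathrm{Exp}(1)$ variables.

Given a finite initial array $\pi$, we treat the sites in order of increasing $i+j$. Put $G_k(v)=0$ for $k>\pi_v$. For $k=\pi_v,\dots,1$ define $G_k(v)$ by
$$
\int_{G_{k+1}(v)}^{G_k(v)}\big(k-\pi_{v'}(t)\big)_+\big(k-\pi_{v''}(t)\big)_+\,dt=E_k(v), \tag{6}
$$
and let $\pi_v(t)=\#\{k\ge1:G_k(v)>t\}$. This realizes (4). We denote the resulting times by $G[\pi]$.

Raising $\pi$ raises the lower limit in (6) and lowers the integrand, so $G[\pi]$ is nondecreasing in $\pi$. Hence $G[\pi]$ has a limit $G$ when the smallest height $\pi_{1,1}$ tends to infinity. This is the process started from $+\infty$. By the Markov property it agrees with the entrance law of [11].

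Two bounds follow from (6) and pass to the limit. After time $G_l(v')\vee G_l(v'')$ both neighbors are at most $l-1$. Therefore, for $k\ge l\ge 1$,
$$
G_k(v)\le G_l(v')\vee G_l(v'')+\sum_{m\ge k}\frac{E_m(v)}{(m-l+1)^2}.
$$
By induction on $v$, the times $G_k(v)$ are finite and tend to $0$ as $k\to\infty$. They are also positive. Next, the integrand in (6) vanishes before $G_k(v')\vee G_k(v'')$, and it is at most $1$ before $G_{k-1}(v')\wedge G_{k-1}(v'')$. Thus
$$
G_k(v)\ge\min\big\{G_k(v')\vee G_k(v'')+E_k(v),\ G_{k-1}(v')\wedge G_{k-1}(v'')\big\}. \tag{7}
$$

### 2.2 The discrete-time chain and its law on an antidiagonal

Let $0<q<1$ and $(q)_n=\prod_{m=1}^n(1-q^m)$. For integers $A,B\ge0$ put
$$
p_{A,B}(j)=q^{(A-j)(B-j)}\frac{(q)_A(q)_B}{(q)_j(q)_{A-j}(q)_{B-j}},\qquad 0\le j\le A\wedge B. \tag{8}
$$
These numbers sum to $1$ by the $q$-Chu–Vandermonde identity. When $1/q$ is a prime power they give the law of the rank of a uniform $A\times B$ matrix over $\mathbb F_{1/q}$. Since $(1-q^j)p_{A,B}(j)=(1-q^A)(1-q^B)p_{A-1,B-1}(j-1)$, we also have
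$$
\sum_j q^jp_{A,B}(j)=1-(1-q^A)(1-q^B). \tag{9}
$$

One step of the chain visits the sites in order of increasing $i+j$. The height at $v$ is lowered by an amount with law $p_{A,B}$, where $A$ and $B$ are its excesses over the *updated* heights at $v'$ and $v''$.

All heights are infinite at step $0$. In the first step, if the updated neighbors are $m'$ and $m''$, the new height is $m\ge m'\vee m''$ with probability
$$
\frac{(q)_\infty\, q^{(m-m')(m-m'')}}{(q)_{m-m'}(q)_{m-m''}}.
$$
This is the limit of (8), and it sums to $1$ by the Durfee rectangle identity.

Every height eventually reaches $0$. The history of a site is therefore a partition $\mu=(\mu_1\ge\mu_2\ge\cdots)$, where $\mu_s$ is the height after $s$ steps. We use the notation
$$
\langle\mu,\nu\rangle=\sum_{s\ge1}\mu_s\nu_s,\qquad b(\mu)=\prod_{s\ge1}(q)_{\mu_s-\mu_{s+1}},\qquad c(\mu,\alpha)=\prod_{s\ge1}\frac{(q)_{\mu_s-\alpha_{s+1}}}{(q)_{\mu_s-\alpha_s}},
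$$
with $c(\mu,\alpha)=0$ unless $\mu_s\ge\alpha_s$ for all $s$. For $n\in\mathbb Z^r$, with $n_0=n_{r+1}=0$, let
$$
Q(n)=\frac12\sum_{a=0}^r(n_a-n_{a+1})^2 .
$$
For an $r$-tuple of partitions $\boldsymbol\mu$ let $\mathcal Q(\boldsymbol\mu)=\sum_sQ(\mu^1_s,\dots,\mu^r_s)$.

**Lemma 1.** *The histories $\mu^a$ of the sites $(a,r+1-a)$, $1\le a\le r$, have the joint law*
$$
(q)_\infty^{r(r+1)/2}\,\frac{q^{\mathcal Q(\boldsymbol\mu)}}{b(\mu^1)\cdots b(\mu^r)}. \tag{10}
$$

*Proof.* Given the earlier antidiagonals, the histories on the $r$-th one are independent. Multiplying the transition probabilities, a site whose neighbors have histories $\alpha,\beta$ has history $\mu$ with probability
$$
(q)_\infty\,q^{\langle\mu-\alpha,\mu-\beta\rangle}\,\frac{c(\mu,\alpha)c(\mu,\beta)}{b(\mu)}. \tag{11}
$$
There is a dual summation, valid for all partitions $\mu,\nu$:
$$
\sum_\alpha q^{\langle\mu-\alpha,\nu-\alpha\rangle}\frac{c(\mu,\alpha)c(\nu,\alpha)}{b(\alpha)}
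=\sum_\alpha\prod_{s\ge1}p_{\mu_s-\alpha_{s+1},\,\nu_s-\alpha_{s+1}}(\alpha_s-\alpha_{s+1})=1. \tag{12}
$$
The last equality follows by summing over $\alpha_1$, then over $\alpha_2$, and so on.

Since $c(\mu,0)=1$, (11) gives the case $r=1$. Suppose that $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^{r-1})$ has the law (10) for $r-1$, and set $\alpha^0=\alpha^r=0$. The neighbors of $\mu^a$ are $\alpha^{a-1}$ and $\alpha^a$. In the joint law of $(\boldsymbol\alpha,\boldsymbol\mu)$ the exponent of $q$ is
$$
\mathcal Q(\boldsymbol\alpha)+\sum_{a=1}^r\langle\mu^a-\alpha^{a-1},\mu^a-\alpha^a\rangle
=\mathcal Q(\boldsymbol\mu)+\sum_{a=1}^{r-1}\langle\mu^a-\alpha^a,\mu^{a+1}-\alpha^a\rangle .
$$
Each $\alpha^a$ can now be summed out by (12), and (10) remains. ∎

### 2.3 The limit $q\to1$

Put $q=e^{-\varepsilon}$. Let $G^\varepsilon_k(v)$ be $\varepsilon$ times the first step at which the height at $v$ is less than $k$.

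**Lemma 2.** *As $\varepsilon\to0$, $G^\varepsilon$ converges to $G$ in finite-dimensional distributions.*

*Proof.* We work in a fixed triangle. For fixed $A,B$ one has $p_{A,B}(1)=\varepsilon AB+O(\varepsilon^2)$ and $p_{A,B}(j)=O(\varepsilon^j)$. So from a fixed finite array $\pi$ the rescaled jump times converge in law to $G[\pi]$. Two estimates control the start from infinity.

*(a) For each $\eta>0$, the heights at step $\lfloor\eta/\varepsilon\rfloor$ are tight as $\varepsilon\to0$.* Suppose that the neighbors of $v$ are at most $K$ at some step, and hence at all later steps. Let $Z=q^{K-\pi_v}$. If $Z\ge1$ then $q^A,q^B\le1/Z$. By (9), the conditional mean of $Z$ one step later is at most $f(Z)$, where
$$
f(x)=x\quad(x\le1),\qquad f(x)=2-1/x\quad(x\ge1).
$$
This function is increasing, concave and bounded by $2$. Jensen's inequality gives $\mathbb EZ\le1+1/s$ after $s$ further steps. Since $Z\ge1+\varepsilon(\pi_v-K)$, we get $\mathbb E\pi_v\le K+1/(\varepsilon s)$. Claim (a) follows by induction on $v$, using half of the time $\eta$ for the neighbors.

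*(b) For each $K$ and small $\varepsilon$, the probability that $\pi_{1,1}\le K$ at step $\lfloor\eta/\varepsilon\rfloor$ is at most $C_K\eta$.* From a height $n\le2K$, the probability of moving is $1-q^{n^2}\le4K^2\varepsilon$. From a height $2K<n\le\infty$, the probability of landing at a given $m\le K$ is
$$
q^{m^2}\frac{(q)_n^2}{(q)_{n-m}(q)_m^2}\le\frac{(q)_{2K+1}}{(q)_K^2}=O(\varepsilon).
$$
A union bound over the steps gives (b).

Let $\varphi$ be a bounded uniformly continuous function of the times with $k\le k_0$, and let $\delta>0$. Choose $K\ge k_0$ so that $|\mathbb E\varphi(G[\pi])-\mathbb E\varphi(G)|<\delta$ whenever $\pi_{1,1}>K$. Choose $\eta<\delta/C_K$ so that a shift of all times by at most $\eta$ changes $\varphi$ by less than $\delta$. Apply the Markov property at step $\lfloor\eta/\varepsilon\rfloor$. By (a) and (b), outside an event of probability $2\delta$ the state lies in a fixed finite set of arrays with $\pi_{1,1}>K$. Hence $\limsup|\mathbb E\varphi(G^\varepsilon)-\mathbb E\varphi(G)|=O(\delta)$. ∎

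## 3 The exact law of the extinction time

In this section we prove Theorem 1. Let $N=\lceil r/2\rceil$ and $\rho_i=i+r/2-N$ for $1\le i\le N$. For an integer $\ell\ge1$ put $\kappa=2\ell+r+2$. We use the following known identity, in which the left sum runs over $r$-tuples of partitions with at most $\ell$ parts each:
$$
(q)_\infty^{r(r+1)/2}\sum_{\boldsymbol\mu}\frac{q^{\mathcal Q(\boldsymbol\mu)}}{b(\mu^1)\cdots b(\mu^r)}
=\sum_{m\in\mathbb Z^N}(-1)^{r\sum_im_i}\,\frac{\Delta(\rho+\kappa m)}{\Delta(\rho)}\,q^{\rho\cdot m+\kappa\|m\|^2/2}. \tag{13}
$$
For even $r$ it is due to Feigin and Stoyanovsky [18]; see also [19]. It says that the principal subspace of $\widehat{\mathfrak{sl}}_{2N+1}$ and the vacuum module of $\widehat{\mathfrak{sp}}_{2N}$ have the same $q$-character at level $\ell$. For odd $r$ it was conjectured by Warnaar and Zudilin [19] and proved by Creutzig and Garner [20]. The case $r=1$ is an Andrews–Gordon identity.

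By Lemma 1, the left side of (13) is the probability that the triangle is empty after $\ell+1$ steps. Take $q=e^{-\varepsilon}$ and $\ell=\lfloor t/\varepsilon\rfloor-1$. By Lemma 2 the left side tends to $\Pr(T_r\le t)$ at every continuity point $t>0$.

For the right side, put $\tau=\varepsilon\kappa/2\to t$ and $y=\rho/\kappa\to0$. It becomes
$$
\frac{e^{\tau\|y\|^2}}{\Delta(y)}\sum_{m\in\mathbb Z^N}(-1)^{r\sum_im_i}\Delta(y+m)\,e^{-\tau\|y+m\|^2}. \tag{14}
$$
Let $W$ be the group of signed permutations of $\mathbb R^N$, with an even number of sign changes when $r$ is odd. The polynomial $\Delta$ is $W$-antisymmetric and divides every $W$-antisymmetric polynomial. In particular it is harmonic. Its degree $d$ satisfies $d+N/2=r(r+1)/4$.

Because $\Delta$ is harmonic and homogeneous,
$$
\int_{\mathbb R^N}\Delta(x)e^{-\tau\|x\|^2-2\pi i\,n\cdot x}dx=(-i)^d(\pi/\tau)^{d+N/2}\Delta(n)e^{-\pi^2\|n\|^2/\tau}.
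$$
Poisson summation therefore turns (14) into
$$
e^{\tau\|y\|^2}(-i)^d\Big(\frac\pi\tau\Big)^{r(r+1)/4}\frac{\Theta_\tau(y)}{\Delta(y)},\qquad
\Theta_\tau(y)=\sum_{n\in(\mathbb Z+r/2)^N}\Delta(n)e^{-\pi^2\|n\|^2/\tau+2\pi i\,n\cdot y}.
$$
The function $\Theta_\tau$ is analytic and $W$-antisymmetric. Its Taylor series thus begins with a multiple of $\Delta(y)$, and the coefficient is found by applying the operator $\Delta(\partial)$ at $y=0$. Locally uniformly in $\tau>0$,
$$
\Theta_\tau(y)=\frac{(2\pi i)^d}{\Delta(\partial)\Delta}\,\Delta(y)\sum_n\Delta(n)^2e^{-\pi^2\|n\|^2/\tau}+O(\|y\|^{d+1}).
$$
Since $\Delta(y)=\kappa^{-d}\Delta(\rho)$, the error term does not contribute to the limit.

We conclude that $\Pr(T_r\le t)$ equals the right side of (2) up to a factor independent of $t$. Both are distribution functions of finite random variables, so this factor is $1$. This proves Theorem 1. ∎

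## 4 The large $r$ limit

Theorem 1 and (3) give, along even $r$,
$$
\lim_{r\to\infty}\Pr\big(\max_uX^r_1(u)\le z\big)=\mathcal F_1(2^{2/3}z)=\Pr\big(\max_u\mathcal Y_1(u)\le z\big). \tag{15}
$$
Since $T_r$ increases with $r$, this holds along all $r$. In particular, this section needs only the even case of (13).

We use the following properties of $\mathcal Y$ [14]. Its curves are continuous and strictly ordered. The curve $\mathcal Y_1$ tends to $-\infty$ and has a unique maximizer. On a compact interval, given everything else, $\mathcal Y_k$ is a Brownian bridge of variance $2$ per unit time, conditioned to stay between $\mathcal Y_{k+1}$ and $\mathcal Y_{k-1}$, where $\mathcal Y_0=+\infty$. This is the Brownian Gibbs property.

### 4.1 A lower bound for all the layers

We define a second field from the same clocks, with $S_0=+\infty$ everywhere and $S_k=0$ on the axes for $k\geq 1$:
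$$
\begin{aligned}
S_k(v)&=S_k(v')\vee S_k(v'')+\big(E_k(v)\bmod \lambda_k(v)\big),\\
\lambda_k(v)&=S_{k-1}(v')\wedge S_{k-1}(v'')-S_k(v')\vee S_k(v'').
\end{aligned} \tag{16}
$$
Here $x\bmod\infty=x$ and $x\bmod0=0$. By induction, the sequences at neighboring sites interlace and $\lambda_k(v)\ge0$. The increment in (16) is an exponential variable conditioned to be at most $\lambda_k(v)$. So (16) is the exponential version of the Schur dynamics [22], and $S_1$ is the last passage time for the weights $E_1$.

The value $S_k(v)$ is at most the right side of (7) with $S$ in place of $G$. Induction on $v$ gives $S_k\le G_k$. Define $Y^r$ from $S$ as $X^r$ was defined from $G$ in (5). Then
$$
X^r_k\ge Y^r_k\quad\text{for all }k,\qquad Y^r\Rightarrow\mathcal Y\quad\text{uniformly on compact sets}. \tag{17}
$$
The convergence is proved in Appendix A.

### 4.2 Resampling one curve

By a *Laplace bridge* we mean a random walk with step density $\frac14e^{-|x|/2}$, conditioned on its two endpoints. Fix $k\ge 1$ and $1\le a_-<a_+\le r$. Let $\mathcal G$ be the $\sigma$-field generated by all the $L_l(a)$, except for $L_k(a)$ with $a_-<a<a_+$.

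**Lemma 3.** *Given $\mathcal G$, the curve $L_k$ on $[a_-,a_+]$ stochastically dominates the Laplace bridge from $x$ to $y$ conditioned to lie strictly between $f$ and $g$ at the interior points. This holds simultaneously for all $x,y$ and $f<g$ such that*
$$
x\le L_k(a_-),\qquad y\le L_k(a_+),\qquad f\le L_{k+1},\qquad g(a)\le\min_{|a'-a|\le1}L_{k-1}(a').
$$

*Proof.* Let $n(t)\in\mathbb Z^r$ be the vector of heights on the antidiagonal. Take $\delta>0$ that is not an atom of any $L_l(a)$.

Condition (10) on the heights being $n$ at step $s_0=\lfloor\delta/\varepsilon\rfloor$. The remaining jump times have a weight proportional to $q^{\sum_{s>s_0}Q(\boldsymbol\mu_s)}$ times a factor in $(0,1]$. This factor equals $1$ when no site jumps by two or more in a single step. Since $Q\ge1$ away from $0$, the Riemann sums converge by dominated convergence. Lemma 2 then shows that, given $n(\delta)=n$, the ordered times $L_l(a)>\delta$, $l\le n_a$, have a density proportional to
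$$
\exp\Big(-\int_\delta^\infty Q(n(t))\,dt\Big). \tag{18}
$$
This can also be read from the Markov projection in [11].

Put $x_l=L_l(a)\vee\delta$ and $y_l=L_l(a+1)\vee\delta$. For $t>\delta$ one has $n_a(t)-n_{a+1}(t)=\sum_l(\mathbf 1_{t<x_l}-\mathbf 1_{t<y_l})$. Expanding the square and using that both sequences decrease,
$$
\frac12\int_\delta^\infty(n_a-n_{a+1})^2dt=\frac12\sum_l|x_l-y_l|+\sum_{l<m}\big[(x_m-y_l)_++(y_m-x_l)_+\big].
$$
Once $\delta<\min_aL_{k+1}(a)$, the terms involving the $k$-th curve do not depend on $\delta$. We may therefore let $\delta\to0$. The conditional density of $\xi_a=L_k(a)$ given $\mathcal G$ is proportional to
$$
p(\xi)=\prod_{a_-\le a<a_+}e^{-|\xi_a-\xi_{a+1}|/2}\prod_{a_-<a<a_+}\omega_a(\xi_a),
$$
where
$$
\omega_a(\xi)=\mathbf 1_{L_{k+1}(a)<\xi<L_{k-1}(a)}\prod_{a'=a\pm1}\exp\Big(-\sum_{l>k}(L_l(a')-\xi)_+-\sum_{1\le l<k}(\xi-L_l(a'))_+\Big).
$$

The conditioned bridge has a density $\tilde p$ of the same form, with endpoints $x,y$ and $\tilde\omega_a=\mathbf 1_{(f(a),g(a))}$. By the Holley–Preston criterion [23] it suffices to check that
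$$
p(\xi\vee\zeta)\,\tilde p(\xi\wedge\zeta)\ge p(\xi)\,\tilde p(\zeta).
$$
For the nearest-neighbor factors this follows from the convexity of $|\cdot|$ and the ordering of the endpoints. For the one-site factors we may assume that $\xi_a<\zeta_a$ and $\omega_a(\xi_a)\tilde\omega_a(\zeta_a)>0$. Then $f(a)<\xi_a<\zeta_a<g(a)$, so $\tilde\omega_a(\xi_a)=1$. Also $\omega_a(\zeta_a)\ge\omega_a(\xi_a)$, because $\omega_a$ is nondecreasing below $g(a)$. ∎

The lemma compares explicit densities. We may thus insert random values of $x,y,f,g$ that are not $\mathcal G$-measurable, such as the curves of $S$.

From now on we use the variables (5), with points rounded to the lattice. The steps have variance $8$. By Donsker's theorem and the local limit theorem, rescaled Laplace bridges with converging endpoints tend to Brownian bridges of variance $2$ per unit time.

The conditioned bridges also converge, provided the barriers converge uniformly to continuous $f<g$ (possibly $g=+\infty$) and the limiting endpoints lie strictly between them. One may add a condition $\xi(u_r)>h_r$, where $u_r$ tends to an interior point $u$ and $h_r\to h<g(u)$. In each case the limiting conditioning event has positive probability and a boundary of probability zero. By the criterion used above, all these laws increase with the endpoints and the lower constraints, and so do their limits.

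### 4.3 The top curve

**Fixed points.** Fix $u_-<u_+$. Let $O_r$ and $O^{\mathcal Y}$ be the maxima of $X_1^r$ and $\mathcal Y_1$ outside $(u_-,u_+)$. By (15) and (17), the variables $O_r$ and $X^r_1(u_\pm)$ are tight. Consider any subsequential limit
$$
\big(Y^r,O_r,X^r_1(u_-),X^r_1(u_+)\big)\Rightarrow(\mathcal Y,O,x_-,x_+).
$$
By (17), $O\ge O^{\mathcal Y}$ and $x_\pm\ge\mathcal Y_1(u_\pm)$.

Let $\Psi_z(x,y)$ be the probability that a Brownian bridge from $x$ to $y$ on $[u_-,u_+]$, conditioned to stay above $\mathcal Y_2$, does not exceed $z$. Apply Lemma 3 with $k=1$, the true endpoints, $f=Y^r_2$ and $g=+\infty$. We pass to the limit by the Skorokhod representation and the reverse Fatou lemma, and then use monotonicity:
$$
\begin{aligned}
\lim_r\Pr(\max X^r_1\le z)&\le\mathbb E\big[\mathbf 1_{O\le z}\Psi_z(x_-,x_+)\big]\\
&\le\mathbb E\big[\mathbf 1_{O^{\mathcal Y}\le z}\Psi_z(\mathcal Y_1(u_-),\mathcal Y_1(u_+))\big]=\Pr(\max\mathcal Y_1\le z).
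\end{aligned}
$$
The two ends are equal by (15). Hence, almost surely, for all rational $z$,
$$
\mathbf 1_{O\le z}\Psi_z(x_-,x_+)=\mathbf 1_{O^{\mathcal Y}\le z}\Psi_z(\mathcal Y_1(u_-),\mathcal Y_1(u_+)). \tag{19}
$$

This has two consequences. First, the right side of (19) is positive as soon as $z$ exceeds both $O^{\mathcal Y}$ and $\max_{[u_-,u_+]}\mathcal Y_2$. Therefore
$$
O\le O^{\mathcal Y}\vee\max_{[u_-,u_+]}\mathcal Y_2. \tag{20}
$$

Second, for $z>x\vee y$ an unconditioned bridge exceeds $z$ with probability $\exp[-(z-x)(z-y)/(u_+-u_-)]$. The conditioning increases this probability, by a factor that is bounded in $z$. As $z\to\infty$,
$$
\log\big(1-\Psi_z(x,y)\big)=-\frac{z^2-z(x+y)}{u_+-u_-}+O(1).
$$
So (19) forces $x_-+x_+=\mathcal Y_1(u_-)+\mathcal Y_1(u_+)$, and hence $x_\pm=\mathcal Y_1(u_\pm)$. We have shown that
$$
X^r_1(u)-Y^r_1(u)\to0\quad\text{in probability, for each fixed }u. \tag{21}
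$$

**Uniformity.** We exclude narrow peaks by a stopping argument, as in [14]. Fix $I=[u_1,u_2]$, a level $z$, and $K>0$, $0<\delta<1$. Put $u_3=u_2+1$. Choose $\eta<\delta$ with the following property: for all large $r$ and all $u\in I$, the unconditioned bridge from $(u,z)$ to $(u_3,-K)$ stays above $z-\delta$ on $[u,u+\eta]$ with probability at least $1-\delta$. Let $\Gamma$ be a grid of mesh $\eta/2$ in $[u_1,u_2+\eta]$.

Let $\sigma$ be the leftmost lattice point of $I$ at which $X_1^r\ge z$. The event $\{\sigma=u,\ X^r_1(u_3)\ge-K\}$ does not involve the values on $(u,u_3)$. We apply Lemma 3 on that interval without barriers, and sum over $u$:
$$
(1-\delta)\Pr\big(\max_IX^r_1\ge z,\ X^r_1(u_3)\ge-K\big)\le\Pr\big(\max_\Gamma X^r_1\ge z-\delta\big).
$$
Let $r\to\infty$ using (21), then $\delta\to0$, then $K\to\infty$. This gives
$$
\limsup_r\Pr\big(\max_IX^r_1\ge z\big)\le\Pr\big(\max_I\mathcal Y_1\ge z\big).
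$$
With (17), the ordered variables $\max_IX^r_1\ge\max_IY^r_1$ have the same limit law. Their difference therefore tends to $0$ in probability. Cover $[-R,R]$ by short intervals $I$. Since $Y^r_1$ converges to a continuous limit, we obtain the case $k=1$ of
$$
\max_{|u|\le R}\big(X^r_k(u)-Y^r_k(u)\big)\to0\quad\text{in probability, for every }R. \tag{22}
$$

### 4.4 The other curves

Assume (22) for some $k$. Let $D_r$ be the maximum of $X^r_{k+1}-Y^r_{k+1}$ on $[-R,R]$, attained at a lattice point $u_r$. Since $X^r_{k+1}\le X^r_k$, the sequence $D_r$ is tight. Any subsequential limit $(\mathcal Y,u,D)$ of $(Y^r,u_r,D_r)$ satisfies
$$
\mathcal Y_{k+1}(u)+D\le\mathcal Y_k(u)<\mathcal Y_{k-1}(u).
$$

Let $\nu$ be the conditional law of $\mathcal Y_k$ on $[-R-1,R+1]$ given by the Brownian Gibbs property. Let $\nu'$ be $\nu$ conditioned further on $\xi(u)>\mathcal Y_{k+1}(u)+D$. We test these laws against the bounded, continuous, strictly increasing functional
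$$
\varphi(\xi)=\int_{-R-1}^{R+1}\arctan\xi(x)\,dx .
$$

Apply Lemma 3 to the $k$-th curve on this interval. Take the endpoints from $Y^r_k$, and let $g$ be the minimum of $Y^r_{k-1}$ over three consecutive lattice points. Let $f=Y^r_{k+1}$, except that $f(u_r)=X^r_{k+1}(u_r)$. In the limit, using (22) for $k$,
$$
\mathbb E\,\nu'(\varphi)\le\lim_r\mathbb E\,\varphi(X^r_k)=\mathbb E\,\varphi(\mathcal Y_k)=\mathbb E\,\nu(\varphi).
$$
On the other hand $\nu'$ dominates $\nu$. If $D>0$ the two laws differ, because $\nu$ gives positive mass to $\{\xi(u)\le\mathcal Y_{k+1}(u)+D\}$. A monotone coupling then gives $\nu'(\varphi)>\nu(\varphi)$.

Hence $D=0$ almost surely, which is (22) for $k+1$. So (22) holds for all $k$, and with (17) this proves Theorem 2. ∎

### 4.5 The joint law of the extinction time and the last site

The array with all heights equal to $1$ has $G_1=S_1$. For any initial condition in Theorem 3, monotonicity shows that the rescaled profile $Z^r$ of $G_1$ satisfies
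$$
Y^r_1\le Z^r\le X^r_1 .
$$
Part (ii) follows from (22), and $Z^r\Rightarrow\mathcal Y_1$ uniformly on compact sets.

For part (i) we must also exclude a distant maximizer. Use (20) with $u_\pm=\pm R$. If the maximizer of $\mathcal Y_1$ lies in $(-R,R)$, the right side of (20) is strictly less than $\max\mathcal Y_1$. Therefore
$$
\liminf_r\Pr\Big(O_r<\max_{[-R,R]}Y^r_1\Big)\ge\Pr\big(|\arg\max\mathcal Y_1|<R\big),
$$
and the right side tends to $1$ as $R\to\infty$. On the event on the left, $Z^r$ attains its maximum only in $(-R,R)$.

Thus $\arg\max Z^r$ is tight. As $\mathcal Y_1$ has a unique maximizer, $(\max Z^r,\arg\max Z^r)$ converges in law to $(\max\mathcal Y_1,\arg\max\mathcal Y_1)$. Multiplying the two coordinates by $2^{2/3}$ and $2^{4/3}$ gives part (i). ∎

## 5 Conclusion

For every $N$, the law of the maximum of $N$ vicious walkers with a wall is the extinction law of the surface (4). Combined with a one-sided comparison, this single law determines the limit of all the layers near the diagonal. It also shows that $P(s,w)$ governs when and where the surface disappears. Because the coupling in Theorem 3(ii) is the same for all $r$, joint limits of last passage times on several antidiagonals, in the same windows, carry over to $G_1$.

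Two questions are left open. Our upper bound comes from the maximum over an antidiagonal, so it does not identify the fluctuations in directions away from the diagonal. Also, we do not know whether $J_r$ is related at finite $N$ to the time at which the walkers reach their maximum.

## Appendix A: Convergence of the comparison ensemble

We prove the convergence in (17). Take independent $\mathrm{Exp}(1)$ weights. Let $\Sigma_k(i,j)$ be the maximal weight of at most $k$ disjoint up-right paths in $[1,i]\times[1,j]$, and let $\Lambda_k=\Sigma_k-\Sigma_{k-1}$.

**Identification of the law.** We use the Robinson–Schensted–Knuth correspondence in its growth diagram form [2, 24]. It maps the weights in a triangle bijectively, preserving volume, onto the interlacing arrays $\Lambda$ on the last two antidiagonals. The total weight is the sum of the entries on the outer antidiagonal minus the sum on the inner one. With $\hat v=v-(1,1)$, the local rule for $k\ge2$ is
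$$
\Lambda_k(v)=\Lambda_k(v')\vee\Lambda_k(v'')+\Lambda_{k-1}(v')\wedge\Lambda_{k-1}(v'')-\Lambda_{k-1}(\hat v),
$$
while $\Lambda_1(v)$ is $\Lambda_1(v')\vee\Lambda_1(v'')$ plus the weight at $v$.

Condition on the antidiagonal containing $v'$ and $v''$. The variables $\Lambda_{k-1}(\hat v)$ are then independent. Each has a density proportional to $e^x$ on
$$
\big[\Lambda_k(v')\vee\Lambda_k(v''),\ \Lambda_{k-1}(v')\wedge\Lambda_{k-1}(v'')\big],
$$
or is constant if this interval is a point. The local rule reflects the interval, so the $\Lambda_k(v)$ are independent with densities proportional to $e^{-x}$. This is the rule (16). By induction, $S$ and $\Lambda$ have the same law on each antidiagonal.

**From rows to antidiagonals.** Dauvergne, Nica and Virág [25] proved that, as $n\to\infty$,
$$
\frac{\Lambda_k(n+2^{5/3}n^{2/3}u,\,n)-4n-2^{8/3}n^{2/3}u}{2^{4/3}n^{1/3}}\Rightarrow\mathcal Y_k(u), \tag{23}
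$$
jointly in $k$ and uniformly on compact sets. We transfer this by slow decorrelation [26].

Let $v=(i,j)$ be the site of the $r$-th antidiagonal with rescaled coordinate $u\in[-R,R]$. Let $v_\pm$ be the sites with the same value of $i-j$ and with second coordinate $\lfloor r/2\pm r^{0.7}\rfloor$. Denote by $U_k(u)$ and $U_k^\pm(u)$ the values of $(\Sigma_k-2k(i+j))/(2r^{1/3})$ at $v$ and $v_\pm$. By (23), each of $(U_k^+)_k$ and $(U_k^-)_k$ converges in law to $(\mathcal Y_1+\dots+\mathcal Y_k)_k$.

Optimal paths for $\Sigma_k(i,j)$ may be taken to join $(1,1),\dots,(1,k)$ to $(i,j-k+1),\dots,(i,j)$. By concatenation, $\Sigma_k(i+m,j+m)-\Sigma_k(i,j)$ is at least the maximal weight of $k$ disjoint paths in $[i+1,i+m]\times[j-k+1,j+m]$. This rectangle contains an $m\times m$ square.

The vector $\Lambda(m,m)$ is distributed as the spectrum of an $m\times m$ complex Wishart matrix [27]. By eigenvalue rigidity [28], for fixed $k$ one has $\Sigma_k(m,m)\ge k(4m-m^{0.4})$ with probability $1-O(m^{-10})$. Here $m$ is of order $r^{0.7}$, so $m^{0.4}=o(r^{1/3})$. A union bound over $v$ gives, uniformly on $[-R,R]$ and with probability tending to $1$,
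$$
U_k^--o(1)\le U_k\le U_k^++o(1).
$$

In any joint subsequential limit, $U^-_k$ and $U^+_k$ are ordered and have the same law, so they coincide. Hence $U_k-U_k^-\to0$ uniformly on $[-R,R]$ in probability. Taking differences in $k$ gives $Y^r\Rightarrow\mathcal Y$. ∎
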